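# The Capacity of Hyperedge Filling: A Sperner Theorem for Sum Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedge filling asks a model to name the missing node of a hyperedge from the sum of the other nodes' embeddings. The task is known to be solvable when every query has a free vector of its own. We ask how many hyperedges can be recovered when the query vector is the pooled sum, or an affine image of it, while the encoder and the dimension are unrestricted. For hyperedges with one node from each of $k$ types of sizes $n_1,\dots,n_k$, the answer is exactly the largest coefficient of $\prod_i(1+\xi+\dots+\xi^{n_i-1})$. For ordinary $k$-uniform hypergraphs on $n$ nodes, we determine the answer asymptotically whenever $k=o(\sqrt n)$. We also show that such a model answers at most a $3/4+o(1)$ fraction of the queries of any Latin square or Steiner triple system, whereas a head with three ReLU units answers all queries of the cyclic Latin square. The main theorem extends Spink's solution of Holzman's conjecture, on local maxima of quadratic functions, from binary variables to arbitrary finite alphabets.

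## 1 Introduction

Kim et al. (2024) introduced *hyperedge filling* as a self-supervised task on hypergraphs. One node is removed from a hyperedge, the embeddings of the remaining nodes are summed, and each candidate node is scored against the sum. Their theory uses the inner product with the sum itself. Their method, HypeBoy, first applies projection heads, which they motivate by dimensional collapse during training.

They also prove that the task has a solution on every hypergraph (their Theorem 3). That solution assigns an independent vector to each query, so it leaves open what is possible under sum pooling. We consider two groups of questions. The first concerns *limits*: **(1.a)** How many hyperedges can sum pooling recover if the embeddings are arbitrary? **(1.b)** What fraction of individual queries can it answer? The second concerns *remedies*: **(2.a)** Does a larger dimension help? **(2.b)** Does a nonlinear head help?

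Rank arguments do not settle these questions, because the dimension is unbounded. Our contributions are as follows.

- **Capacity:** We determine the largest number of recovered hyperedges, exactly for typed hypergraphs and asymptotically for untyped ones. For triples, we prove a sharp accuracy ceiling of $3/4$ (Section 3).
- **Proof method:** We introduce *layerings*, a relaxation of chain decompositions, and use optimal assignments to show that they survive products (Section 4).
- **Consequences:** With a linear head, two dimensions already attain the capacity, and a small nonlinear head exceeds it. We also obtain exact bounds for local optima, strict equilibria, and sums of vectors in a ball (Section 5).

## 2 Related Work

**Hyperedge filling and embedding capacity.** Besides its use in pre-training, HypeBoy has served as a baseline for predicting missing nodes (Li et al., 2026). Its set head follows Deep Sets (Zaheer et al., 2017). Limits caused by a small dimension are known for sum pooling (Wagstaff et al., 2019), for retrieval (Weller et al., 2025), and for linear associative memories (Barnfield et al., 2026). The limit studied here holds in every dimension.

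**Local maxima of quadratic functions.** Spink (2013) proved Holzman's conjecture that a quadratic function on $\{0,1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}$ strict local maxima. This is the closest earlier result, and the binary case of our Theorem 1 is due to him. Hastings (2016) gave related bounds, including bounds for sparse interactions. For fixed $k\ge3$ and large alphabets of size $n$, we know of no earlier improvement on the counting bound $n^{k-1}$. Appendix B.1 compares the approaches.

**Sperner and Littlewood–Offord theory.** The number in Theorem 1 is the size of a largest antichain in a product of chains (de Bruijn et al., 1951). For three factors, it is also the maximum size of a tight or oblique tensor support (Conner et al., 2018). Those results assume an order on each factor, which our problem lacks. Our induction follows the plan of Kleitman (1970), as Spink's does. The idea of tracking unions of several chains comes from Greene and Kleitman (1976). Our exchange arguments adapt the substitutes property of optimal assignments (Shapley, 1962; Kelso and Crawford, 1982).

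## 3 Proposed Problem and Theoretical Analysis

In this section, we define the filling capacity and state the main results.

**Preliminaries.** Let $[n]=\{1,\dots,n\}$. All hyperedges have size $k\ge2$. A hyperedge $e$ and a node $v\in e$ give the *query* $q=e\setminus\{v\}$. We consider two settings.

- *Typed:* the node set is a disjoint union $\mathcal V=V_1\cup\dots\cup V_k$ with $|V_i|=n_i\geq 1$. A hyperedge has one node of each type. The *candidates* for a query are the nodes of the missing type.
- *Untyped:* $|\mathcal V|=n\ge k$, and any $k$-subset may be a hyperedge. The candidates for $q$ are the nodes of $\mathcal V\setminus q$.

A model *returns* $v$ on $q$ if $v$ is the unique candidate of highest score. Kim et al. let all nodes compete. Additional competitors can only remove correct answers, so our upper bounds hold under their convention too.

### 3.1 Proposed problem: Filling capacity

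**Definition 1 (Additive model).** An additive model has scores
$$s(v\mid q)=\beta(v)+\sum_{u\in q}w(u,v),\tag{1}$$
where $\beta$ and $w$ are arbitrary real functions. The function $w$ need not be symmetric.

**Models covered.** Let any encoder produce embeddings $\mathbf z_v$ that are shared by all queries. The *head-free* score $\mathbf z_v^T\sum_{u\in q}\mathbf z_u$ analyzed by Kim et al. is additive. HypeBoy uses the cosine of $f'(\mathbf z_v)$ and $f''(\sum_{u\in q}\mathbf z_u)$, for a node head $f'$ and a set head $f''$. If $f''$ is affine, this cosine is an additive score divided by a positive number depending only on $q$. It therefore returns the same nodes as an additive model, for every node head $f'$.

**Definition 2 (Capacity).** A model *recovers* $e$ if it returns $v$ on $e\setminus\{v\}$ for every $v\in e$. The largest number of hyperedges recovered by an additive model is denoted by $\mathrm{Cap}(n_1,\dots,n_k)$ in the typed setting and by $\mathrm{Cap}_k(n)$ in the untyped setting.

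A hypergraph has *unique answers* if no two hyperedges share $k-1$ nodes. The hyperedges recovered by any model have this property. Counting queries thus bounds their number by $n^{k-1}$ when all types have size $n$, and by $\frac1k\binom n{k-1}$ in the untyped setting. The unique-answer hypergraphs meeting these *counting bounds* are the Latin hypercubes and the Steiner systems $S(k-1,k,n)$, respectively.

### 3.2 Theoretical results on filling capacity

#### 3.2.1 Basic setting

Let $N(n_1,\dots,n_k)$ be the largest coefficient of $\prod_{i=1}^k(1+\xi+\dots+\xi^{n_i-1})$. The coefficients are symmetric and unimodal, so the maximum occurs in degree $\sigma=\lfloor\sum_i(n_i-1)/2\rfloor$. Write $N_k(n)$ when all $n_i$ equal $n$. For example, $N_3(n)=\lceil3n^2/4\rceil$.

For fixed $k$, inclusion–exclusion gives $N_k(n)=(\gamma_k+o(1))n^{k-1}$, where
$$\gamma_k=\frac1{(k-1)!}\sum_{0\le j\le k/2}(-1)^j\binom kj\Big(\frac k2-j\Big)^{k-1}.$$
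This is the central density of a sum of $k$ independent uniform variables on $[0,1]$, so $\gamma_k\sim\sqrt{6/(\pi k)}$ as $k\to\infty$.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\gamma_k$ | $1$ | $3/4$ | $2/3$ | $115/192$ | $11/20$ |

#### 3.2.2 Sum pooling falls short of the counting bound

**Theorem 1 (Typed capacity).** *For all $k\ge2$ and all $n_1,\dots,n_k$,*
$$\mathrm{Cap}(n_1,\dots,n_k)=N(n_1,\dots,n_k).$$
*This value is attained by a head-free model with unit embeddings. It is also attained by a cosine model with two-dimensional embeddings and a linear set head.*

*Proof.* See Appendix A.1. ∎

Thus an additive model recovers at most a $\gamma_k+o(1)$ fraction of any Latin hypercube. The same fraction appears without types.

**Theorem 2 (Untyped capacity).** *For all $n\ge k\ge2$,*
$$\Big(1-\frac{k(k-1)}n\Big)\frac{N_k(n)}{k!}\ \le\ \mathrm{Cap}_k(n)\ \le\ \frac{N_k(n)}{k!}.$$
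*The lower bound holds for each of the two kinds of model in Theorem 1.*

*Proof.* See Appendix A.2. ∎

The two sides are asymptotically equal when $k=o(\sqrt n)$. For fixed $k$, the capacity is $(\gamma_k+o(1))\frac1k\binom n{k-1}$. For triples it is about $n^2/8$, while a Steiner triple system has about $n^2/6$ hyperedges.

Recovery demands $k$ correct answers at once. The next result shows that a constant loss remains when queries are counted separately.

**Theorem 3 (Accuracy ceiling).** *Consider an additive model and a hypergraph with unique answers.*

1. *In the typed setting with $k=3$, fix a type $i$. At most $N(n_1,n_2,n_3)$ hyperedges have their type-$i$ node returned on the corresponding query.*
2. *In the untyped setting with $k\ge3$, put $n'=n-k+3$. The number of correctly answered queries is at most*
$$\frac{\lceil3n'^2/4\rceil}{n'(n'-1)}\binom n{k-1}.$$

*Proof.* See Appendix A.3. ∎

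In particular, the accuracy on any Latin square of order $n$ is at most $\lceil3n^2/4\rceil/n^2$. On any Steiner system $S(k-1,k,n)$ with fixed $k\ge3$, it is at most $3/4+O(1/n)$.

## 4 Proposed Method for Bounding the Capacity

In this section, we describe the construction behind the upper bounds. A classical approach would partition all possible hyperedges into chains, each containing at most one recovered hyperedge. We require only a cumulative version of this condition.

**Definition 3 (Layering).** Let $\mathcal F$ be a family of subsets of a finite set $X$. A *layering* of $(X,\mathcal F)$ is a partition of $X$ into nonempty layers $C_1,\dots,C_m$, of non-increasing size, such that
$$|F\cap(C_1\cup\dots\cup C_t)|\le t\qquad\text{for all }F\in\mathcal F,\ t\in[m].\tag{2}$$

Taking $t=m$ shows that every member of $\mathcal F$ has size at most $m$. Adding a node type corresponds to the following operation.

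**Definition 4 (Extension).** Given $h:X\times[n]\to\mathbb R$, let $\mathcal F^h$ consist of the sets $F\subseteq X\times[n]$ that satisfy both conditions below.

- **(E1)** Each fiber $F_b=\{x:(x,b)\in F\}$ belongs to $\mathcal F$.
- **(E2)** There is $y\in\mathbb R^n$ such that, for every $(x,b)\in F$, the function $a\mapsto h(x,a)+y_a$ has the unique maximizer $b$.

The vector $y$ may depend on $F$. It absorbs the influence of the types that have not yet been added.

**Theorem 4 (Product of layerings).** *Suppose that $(X,\mathcal F)$ has a layering with sizes $\lambda_1\ge\dots\ge\lambda_m$. For every $h$, the pair $(X\times[n],\mathcal F^h)$ has a layering whose sizes, with multiplicity, are*
$$\kappa(j,a)=\lambda_j+n+1-2a,\qquad(j,a)\in\Lambda:=\{(j,a):j\in[m],\ 1\le a\le\min(\lambda_j,n)\}.$$

*Proof.* The construction follows, and Appendix A.4 verifies it. ∎

We will order $\Lambda$, write $P_t$ for its first $t$ elements, and construct sets $S_t\subseteq X\times[n]$ with three properties.

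**Property 1.** The sets are nested: $S_1\subseteq S_2\subseteq\cdots$.

**Property 2.** They are large: $|S_t|\ge\sum_{(j,a)\in P_t}\kappa(j,a)$.

**Property 3.** They satisfy $|F\cap S_t|\le t$ for every $F\in\mathcal F^h$.

Throughout, $U_j=C_1\cup\dots\cup C_j$, $U_0=\emptyset$, and $\ell(x)=j$ for $x\in C_j$.

### 4.1 Step 1: Ordering the slots

Call $(j,a)\in\Lambda$ a *slot* in row $j$ and column $a$. Sort the slots by non-increasing $\kappa$, breaking ties by increasing $j$. This defines $P_t$. Let $p_{b,t}$ be the number of slots of $P_t$ in column $b$.

**Role.** Each slot stands for one new layer. The order makes $P_t$ closed under decreasing either coordinate. Hence its slots in column $b$ are exactly $(1,b),\dots,(p_{b,t},b)$.

### 4.2 Step 2: Optimal assignments

An *assignment* of $P\subseteq\Lambda$ is an injection $\mu:P\to X$ with $\ell(\mu(j,a))\ge j$ for every slot. Assignments exist, since row $j$ has at most $\lambda_j$ slots and can be sent into $C_j$. For $b\in[n]$, define
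$$g_b(\mu)=\sum_{(j,a)\in P}\big[h(\mu(j,a),a)-h(\mu(j,a),b)\big],\qquad L(\mu)=\sum_{(j,a)\in P}\ell(\mu(j,a)).\tag{3}$$
Call $\mu$ *$b$-optimal* if it maximizes $g_b$ and, subject to that, minimizes $L$. For each $b$, choose $b$-optimal assignments $\mu_{b,t}$ of $P_t$ whose images are nested:
$$R_{b,1}\subseteq R_{b,2}\subseteq\cdots.$$
Lemma 2 in Appendix A.4 shows that this is possible.

**Role.** The set $R_{b,t}$ consists of points that are comparatively unwilling to choose $b$. Adding $y_a$ to $h(x,a)$ changes $g_b$ by a constant, so one choice of $R_{b,t}$ serves every $y$.

### 4.3 Step 3: Forming the sets

Define
$$S_{b,t}=U_{p_{b,t}}\cup R_{b,t},\qquad S_t=\bigcup_{b\in[n]}S_{b,t}\times\{b\}.\tag{4}$$

**Role.** The old layers $U_{p_{b,t}}$ alone would meet $F$ in at most $\sum_bp_{b,t}=t$ points, but they are too small for Property 2. The sets $R_{b,t}$ supply the missing points. We prove that they preserve Property 3 by comparing all $n$ columns with a single assignment determined by $y$.

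## 5 Consequences

We first return to the architecture and then give two consequences outside representation learning.

### 5.1 Effect of the set projection head

By Theorem 1, dimensions beyond two add no capacity under an affine set head. A nonlinear head does add capacity. Label each type by $0,\dots,n-1$, and let the *cyclic hypergraph* consist of the $n^{k-1}$ hyperedges whose labels sum to $-1$ modulo $n$.

**Proposition 1 (A small head suffices).** *A cosine model with one-dimensional embeddings, an affine node head, and a set head with $2k-3$ hidden ReLU units recovers the whole cyclic hypergraph. The best additive model recovers exactly $N_k(n)$ of its hyperedges.*

*Proof.* Embed each node as its label. Take $f'(z)=(1,z)$ and $f''(x)=(1,\phi(x))$, where
$$\phi(x)=n-1-(x)_++n\sum_{j=1}^{k-2}\big[(x-jn+1)_+-(x-jn)_+\big].$$
A query has an integer sum $0\le x<(k-1)n$. Hence $\phi(x)=n-1-(x\bmod n)$, which is the missing label. The cosine equals $1$ exactly for the candidate with that label.

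For the second claim, the upper bound is Theorem 1. The construction in Appendix A.1 recovers the $N_k(n)$ hyperedges with label sum $\sigma$. A cyclic relabeling of one type places all of them in the cyclic hypergraph. ∎

For $k=3$, this also shows that the cyclic Latin square attains the ceiling in Theorem 3.

### 5.2 Local optima, equilibria, and sums of vectors

A function on $V_1\times\dots\times V_k$ is *pairwise* if it is a sum of functions of at most two coordinates. A *strict local maximum* is a point at which changing any one coordinate lowers the value.

**Corollary 1.** *A pairwise function has at most $N(n_1,\dots,n_k)$ strict local maxima. A polymatrix game with action sets $V_1,\dots,V_k$ has at most that many strict pure Nash equilibria. Both bounds are attained.*

*Proof.* Polymatrix payoffs have the form (1), and strict pure equilibria are exactly the recovered hyperedges. Strict local maxima of pairwise functions correspond to symmetric $w$. The head-free model of Theorem 1 is symmetric. ∎

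**Corollary 2.** *Let $A_1,\dots,A_k$ be subsets of a real inner product space, with $|A_i|=n_i$ and with distinct points of each $A_i$ at distance at least $2$. At most $N(n_1,\dots,n_k)$ tuples in $A_1\times\dots\times A_k$ have their sum in a given open ball of radius $1$.*

*Proof.* We use Spink's deduction for the binary case. Let $\mathbf o$ be the center. If a sum lies in the ball, changing one summand moves it outside. The tuple is therefore a strict local maximum of the pairwise function $-\|\sum_i\mathbf a_i-\mathbf o\|^2$. ∎

Parallel arithmetic progressions of step $2$ give equality. The case $n_i=2$ is due to Kleitman (1970). Jones (1978) proved special cases for larger sets and asked for the bound in general Banach spaces. Juškevičius and Kurauskas (2023) proved it up to a factor $1+o(1)$ as $k\to\infty$, for a fixed set size and a fixed finite-dimensional normed space, with any open target set of diameter at most $2$. Corollary 2 is exact and independent of the dimension, but it covers only Euclidean balls.

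## 6 Conclusion

We studied how many hyperedges can be filled by sum pooling without a nonlinear set head. First, we determined this capacity exactly in the typed setting and asymptotically in the untyped setting, and we proved a sharp accuracy ceiling for triples (Section 3). Second, we proved a product theorem for layerings, which replaces chain decompositions when no order is available (Section 4). Third, we showed that a small nonlinear head removes a limit that no choice of encoder or dimension can remove (Section 5).

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde*, 23, 1951.
- A. Conner, F. Gesmundo, J. M. Landsberg, E. Ventura, and Y. Wang. Towards a geometric approach to Strassen's asymptotic rank conjecture. arXiv:1811.05511, 2018.
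- C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. *J. Combin. Theory Ser. A*, 20, 1976.
- M. B. Hastings. Local maxima and improved exact algorithm for MAX-2-SAT. arXiv:1610.07100, 2016.
- L. Jones. On the distribution of sums of vectors. *SIAM J. Appl. Math.*, 34, 1978.
- T. Juškevičius and V. Kurauskas. Anticoncentration of random vectors via the strong perfect graph theorem. arXiv:2306.11904, 2023.
- A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50, 1982.
- S. Kim, S. Kang, F. Bu, S. Y. Lee, J. Yoo, and K. Shin. HypeBoy: Generative self-supervised representation learning on hypergraphs. *ICLR*, 2024. arXiv:2404.00638.
- D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.*, 5, 1970.
- Z. Li, S. Wu, G. Xu, and J. Zhu. Hypergraph representation learning with hyperlink random effects. arXiv:2610.04640, 2026.
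- J. M. Pollard. A generalisation of the theorem of Cauchy and Davenport. *J. London Math. Soc.*, 8, 1974.
- L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 9, 1962.
- H. Spink. Local maxima of quadratic Boolean functions. arXiv:1310.1570, 2013.
- E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.
- O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep Sets. *NeurIPS*, 2017.

## A Appendix

Appendices A.1–A.3 derive Theorems 1–3 from Theorem 4. Appendix A.4 proves Theorem 4 and uses none of the other results.

### A.1 Proof of Theorem 1

**Upper bound.** Fix $w$, and let $X_i=V_1\times\dots\times V_i$. Let $\mathcal F_i$ consist of the sets $F\subseteq X_i$ for which there is a bias $\beta'$ such that the model $(\beta',w)$ on the first $i$ types recovers every member of $F$. For $i=1$, the query is empty and the score is $\beta'$. Let $X_0$ be a single point, and let $\mathcal F_0$ contain both of its subsets.

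Identify $V_i$ with $[n_i]$, and put $h(x,b)=\sum_{u\in x}w(u,b)$ for $x\in X_{i-1}$. We claim that $\mathcal F_i\subseteq\mathcal F_{i-1}^h$. Let $\beta'$ witness $F\in\mathcal F_i$.

- Fixing the last node $b$ changes the bias of the other types to $\beta'+w(b,\cdot)$. This bias witnesses $F_b\in\mathcal F_{i-1}$, which gives (E1).
- The queries missing type $i$ give (E2), with $y_a=\beta'(a)$.

The pair $(X_0,\mathcal F_0)$ has a layering with one layer of size $1$. A layering for a family is also one for any subfamily. Applying Theorem 4 a total of $k$ times therefore gives a layering of $(X_k,\mathcal F_k)$, with sizes $\lambda_1,\dots,\lambda_m$. The recovered hyperedges form a member of $\mathcal F_k$, so there are at most $m$ of them.

To compute $m$, put $\chi_\lambda=\xi^{1-\lambda}+\xi^{3-\lambda}+\dots+\xi^{\lambda-1}$. The Clebsch–Gordan identity
$$\chi_\lambda\chi_n=\sum_{a=1}^{\min(\lambda,n)}\chi_{\lambda+n+1-2a}\tag{5}$$
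gives $\sum_{j=1}^m\chi_{\lambda_j}=\prod_{i=1}^k\chi_{n_i}$. All exponents on the right have the same parity. Hence either every $\chi_{\lambda_j}$ contains $\xi^0$, or every one contains $\xi^1$. Their coefficients are $0$ or $1$, so $m$ is the largest coefficient of the product. That coefficient is $N(n_1,\dots,n_k)$.

**Lower bound.** We use the middle level, as in Spink's binary example. Label $V_i$ by $0,\dots,n_i-1$. Let $\tau_v$ be the label of $v$ minus $\sigma/k$, and write $\tau(q)=\sum_{u\in q}\tau_u$. Exactly $N(n_1,\dots,n_k)$ hyperedges satisfy $\tau(e)=0$. The candidates for a query have distinct values of $\tau$. It thus suffices to find scores for which a candidate with $\tau_v=-\tau(q)$ beats all others.

For the head-free model, let $\mathbf W$ be the symmetric matrix with zero diagonal and
$$\mathbf W_{uv}=-2\tau_u\tau_v-\frac{\tau_u^2+\tau_v^2}{k-1}\qquad(u\ne v).$$
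For small $\varepsilon>0$, the matrix $\mathbf I+\varepsilon\mathbf W$ is positive definite, so it is the Gram matrix of unit vectors $\mathbf z_v$. For $v\notin q$,
$$\mathbf z_v^T\sum_{u\in q}\mathbf z_u=-\varepsilon\big(\tau_v+\tau(q)\big)^2+(\text{a term independent of }v),$$
as required.

For the cosine model, take $\mathbf z_v=(1,\tau_v)$, the identity node head, and the set head $\mathrm{diag}(1/(k-1),-1)$. The query vector is $(1,-\tau(q))$. Its cosine with $\mathbf z_v$ equals $1$ exactly when $\tau_v=-\tau(q)$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Take $k$ disjoint copies of $\mathcal V$ as types. Copy $\beta$ and $w$, except that two copies of the same node receive weight $-K$. For sufficiently large $K$, a candidate that repeats a node of the query scores below every candidate that does not. All $k!$ orderings of a recovered hyperedge are then recovered by the typed model. Theorem 1 gives $k!\,\mathrm{Cap}_k(n)\le N_k(n)$.

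**Lower bound.** Label $\mathcal V$ by $0,\dots,n-1$. Both constructions in Appendix A.1 recover every $k$-subset with label sum $\sigma=\lfloor k(n-1)/2\rfloor$. There are $N_k(n)$ ordered $k$-tuples with this sum. We bound the number that have a repeated entry.

Let $\rho_j(i)$ count the $j$-tuples of labels with sum $i\in\mathbb Z$. Let $M$ be the sum of the $n$ largest terms of the sequence $\rho_{k-2}$. The number of tuples with sum $\sigma$ that agree in two specified positions is
$$\sum_{x=0}^{n-1}\rho_{k-2}(\sigma-2x)\le M.$$

By unimodality, $M$ is the sum of $\rho_{k-2}$ over some $n$ consecutive integers. Also, $\rho_2(i)=(n-|i-n+1|)_+$ is at least $n/2$ on $n$ consecutive integers. Aligning these two intervals in the convolution $\rho_k=\rho_2*\rho_{k-2}$ gives $N_k(n)\ge nM/2$.

Hence at most $\binom k2M\le k(k-1)N_k(n)/n$ of the tuples have a repeated entry. Dividing the number of remaining tuples by $k!$ proves the bound. ∎

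### A.3 Proof of Theorem 3

**First statement.** By symmetry, let $i=2$. Let $\mathcal E'$ be the set of hyperedges whose type-2 node is returned. Let $\mathcal F$ consist of the subsets of $V_1$ of size at most one. The single layer $V_1$ is a layering of $(V_1,\mathcal F)$. Let $h$ be the restriction of $w$ to $V_1\times V_2$.

For $v\in V_3$, put $F^v=\{(x,b):(x,b,v)\in\mathcal E'\}$. Unique answers imply that these sets are pairwise disjoint and satisfy (E1). They satisfy (E2) with $y_a=\beta(a)+w(v,a)$. Thus $F^v\in\mathcal F^h$.

Theorem 4 gives a layering of $(V_1\times V_2,\mathcal F^h)$ whose sizes satisfy $\sum_j\chi_{\lambda_j}=\chi_{n_1}\chi_{n_2}$. Let $t$ be the number of layers of size at least $n_3$. Each $F^v$ has at most $t$ points in these layers, and every other point belongs to at most one $F^v$. Therefore
$$|\mathcal E'|\le n_3t+\sum_{j>t}\lambda_j=\sum_j\min(\lambda_j,n_3).$$
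The last sum is the number of terms obtained by expanding $\chi_{n_1}\chi_{n_2}\chi_{n_3}$ with (5). As in Appendix A.1, it equals $N(n_1,n_2,n_3)$. This truncation parallels the inequality of Pollard (1974) for sumsets.

**Second statement.** Fix a set $J$ of $k-3$ nodes. Take three copies of $\mathcal V\setminus J$ as types, each of size $n'$. The ordered triples $(u,v,u')$ for which $J\cup\{u,v,u'\}$ is a hyperedge form a typed hypergraph with unique answers.

Use the bias $\beta+\sum_{x\in J}w(x,\cdot)$, and penalize repeated nodes as in Appendix A.2. If the original model returns $v$ on $J\cup\{u,u'\}$, the typed model returns $v$ on $(u,u')$. By the first statement, this happens for at most $N_3(n')$ of the triples.

Summing over $J$ counts each correctly answered query $(k-1)(k-2)$ times. The claim follows from
$$\binom n{k-3}\,n'(n'-1)=\binom n{k-1}(k-1)(k-2).\qquad∎$$

### A.4 Proof of Theorem 4

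We use the notation of Section 4. The first two lemmas are standard alternating-path arguments.

**Lemma 1 (Exchange).** *Let $P\subseteq P'\subseteq\Lambda$, and let $\mu,\mu'$ be assignments of $P,P'$ with images $R,R'$. There is an injection $\pi:R\setminus R'\to R'\setminus R$ with the following property. For each $x\in R\setminus R'$, interchanging $\mu$ and $\mu'$ on a suitable subset of $P$ gives assignments $\nu,\nu'$ of $P,P'$ with images*
$$(R\setminus\{x\})\cup\{\pi(x)\}\qquad\text{and}\qquad(R'\setminus\{\pi(x)\})\cup\{x\}.$$

*Proof.* For each slot of $P$, draw an arc from its point under $\mu$ to its point under $\mu'$. All in-degrees and out-degrees are at most one. A point $x\in R\setminus R'$ has an outgoing arc and no incoming arc, so it starts a maximal directed path. The last point $\pi(x)$ has an incoming arc and no outgoing arc, so it lies in $R'\setminus R$. Different starting points give disjoint paths.

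Interchange $\mu$ and $\mu'$ on the slots of the path from $x$. The images change as stated. Their sizes are unchanged, so both maps remain injective. Each slot receives a point that it already held under $\mu$ or $\mu'$, so the condition on $\ell$ still holds. ∎

If $\Phi(\mu)$ is a sum over slots of terms depending only on the slot and its point, then such an exchange satisfies
$$\Phi(\nu)+\Phi(\nu')=\Phi(\mu)+\Phi(\mu').\tag{6}$$

**Lemma 2 (Nested optima).** *If $\mu$ is a $b$-optimal assignment of $P_t$ and $t<|\Lambda|$, then some $b$-optimal assignment of $P_{t+1}$ has an image containing that of $\mu$.*

*Proof.* Being $b$-optimal means maximizing $\Phi=(g_b,-L)$ in the lexicographic order, which is compatible with addition. Let $R$ be the image of $\mu$. Choose a $b$-optimal assignment $\mu'$ of $P_{t+1}$ whose image $R'$ maximizes $|R\cap R'|$.

Suppose that $x\in R\setminus R'$, and apply Lemma 1. Since $\Phi(\nu)\le\Phi(\mu)$, Eq. (6) gives $\Phi(\nu')\ge\Phi(\mu')$. Thus $\nu'$ is $b$-optimal. Its image contains one more point of $R$, a contradiction. ∎

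The construction of Section 4 is therefore well defined. We now verify its three properties.

**Property 1.** Both $p_{b,t}$ and $R_{b,t}$ are non-decreasing in $t$, so the sets in (4) are nested.

For the other two properties, fix $t$ and write $p_b=p_{b,t}$. All assignments below are assignments of $P_t$.

**Property 2.** Let $r_j$ be the number of slots of $P_t$ in row $j$. By Step 1, $j\le p_b$ holds if and only if $b\le r_j$. Under $\mu_{b,t}$, every slot in a row $j>p_b$ holds a point outside $U_{p_b}$. Hence
$$|S_{b,t}|\ge\sum_{j\le p_b}\lambda_j+\sum_{j>p_b}r_j.$$
Summing over $b$ gives
$$|S_t|\ge\sum_j\big[r_j\lambda_j+(n-r_j)r_j\big]=\sum_j\sum_{a=1}^{r_j}(\lambda_j+n+1-2a)=\sum_{(j,a)\in P_t}\kappa(j,a).\tag{7}$$

**Property 3.** Fix $F\in\mathcal F^h$, with a vector $y$ as in (E2). The finitely many strict inequalities in (E2) survive a small perturbation of $y$. We may therefore assume that $a\mapsto h(x,a)+y_a$ has a unique maximizer for every $x\in X$. Let $Y_b$ be the set of points whose maximizer is $b$. The sets $Y_b$ partition $X$, and $F_b\subseteq Y_b$.

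Define costs
$$c(x,a)=\max_{a'}\big(h(x,a')+y_{a'}\big)-h(x,a)-y_a,\qquad c(\mu)=\sum_{(j,a)\in P_t}c(\mu(j,a),a).$$
Then $c(x,b)\ge0$, with equality exactly when $x\in Y_b$. Since
$$h(x,a)-h(x,b)=c(x,b)-c(x,a)+y_b-y_a,$$
every assignment $\mu$ with image $R$ satisfies
$$g_b(\mu)=\sum_{x\in R}c(x,b)-c(\mu)+(\text{a term independent of }\mu).\tag{8}$$
Let $\mu^*$ minimize $c$, and let $R^*$ be its image. This assignment does not depend on $b$.

*Claim A. If $\mu$ maximizes $g_b$ and has image $R$, then $|R\cap Y_b|\le|R^*\cap Y_b|$.*

Apply Lemma 1 to $\mu$ and $\mu^*$, and take $x\in(R\setminus R^*)\cap Y_b$. The corresponding exchange has $c(\nu')\ge c(\mu^*)$, so (6) gives $c(\nu)\le c(\mu)$. By (8) and the maximality of $\mu$,
$$0\ge g_b(\nu)-g_b(\mu)\ge c(\pi(x),b)-c(x,b)=c(\pi(x),b).$$
Thus $\pi(x)\in Y_b$. So $\pi$ injects $(R\setminus R^*)\cap Y_b$ into $(R^*\setminus R)\cap Y_b$, which proves Claim A.

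*Claim B. Some maximizer of $g_b$ has an image containing $F_b\cap S_{b,t}$.*

Write $\mu=\mu_{b,t}$ and $R=R_{b,t}$. If $U_{p_b}\subseteq R$, then $S_{b,t}=R$ and $\mu$ itself works. Otherwise, let $i\le p_b$ be the largest index with $C_i\not\subseteq R$. Then $S_{b,t}=U_i\cup R$.

Consider the slots $Q=\{(1,b),\dots,(i,b)\}\subseteq P_t$. By (3), they contribute zero to $g_b$, whichever points they hold. Each of them holds a point of $U_i$. Otherwise, giving that slot a point of $C_i\setminus R$ would preserve $g_b$ and lower $L$, contrary to $b$-optimality. Put
$$B=\mu(Q),\qquad O=R\setminus B,\qquad G=(F_b\cap U_i)\setminus O.$$
Since $B\subseteq U_i$, we have $F_b\cap S_{b,t}\subseteq G\cup O$. Moreover, $B\cup G$ is disjoint from $O$. It therefore suffices to refill $Q$ with distinct points of $B\cup G$ so that all of $G$ is used, leaving the other slots unchanged.

Fill $(i,b),(i-1,b),\dots,(1,b)$ in this order. For the slot $(j,b)$, use the following rules.

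1. Choose an unused point of $G$ with $\ell\ge j$, if there is one.
2. Otherwise, choose an unused point of $B$ with $\ell\ge j$.

The second rule is always available. Indeed, $B$ has at least $i-j+1$ points with $\ell\ge j$, and only $i-j$ points have been used so far.

Suppose that some $x\in G$ remains unused. Let $j\in\{0,\dots,i\}$ be the largest index such that $(1,b),\dots,(j,b)$ were all filled by the first rule. Their $j$ points, together with $x$, lie in $U_j$. For $j=i$, this follows from $G\subseteq U_i$. For $j<i$, it holds because all these points were unused when the first rule failed at $(j+1,b)$. Hence $|F_b\cap U_j|\ge j+1$. This is impossible for $j=0$, and it contradicts (E1) and (2) for $j\ge1$. Claim B follows.

Since $F_b\subseteq Y_b$, the two claims give $|F_b\cap S_{b,t}|\le|R^*\cap Y_b|$. Therefore
$$|F\cap S_t|=\sum_b|F_b\cap S_{b,t}|\le\sum_b|R^*\cap Y_b|=|R^*|=t.$$

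**Completing the proof.** Every $\kappa(j,a)$ is positive. Taking $r_j=\min(\lambda_j,n)$ in the identities of (7) shows that these numbers sum to $n|X|$.

By Property 1, we can list $X\times[n]$ so that every $S_t$ is an initial segment. Cut the list into consecutive blocks of sizes $\kappa(j,a)$, in the order of Step 1. By Property 2, the first $t$ blocks lie in $S_t$. By Property 3, they meet each member of $\mathcal F^h$ in at most $t$ points. The blocks form the required layering. ∎

## B Discussions

### B.1 Comparison with the binary case

**Strength.** When all types have even size $n$, one can split each type into pairs and apply Spink's theorem to each resulting cube. This gives the bound $(n/2)^k\binom k{\lfloor k/2\rfloor}$, of order $n^k/\sqrt k$. It is weaker than the counting bound once $n$ exceeds a constant multiple of $\sqrt k$. Theorem 1 gives the exact value for every $n$ and $k$.

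**Method.** With two columns, the rows of any matrix $h$ can be sorted by $h(x,1)-h(x,2)$, and an extreme row supplies the point that Kleitman's construction moves between chains. With three columns, there may be no row order in which all column differences are monotone. The $3\times3$ identity matrix is an example. The assignments of Section 4 replace the extreme row, and the cumulative condition (2) lets the induction continue.

### B.2 Limitations

The untyped capacity is determined asymptotically, not exactly, and Theorem 2 does not give matching bounds once $k$ has order $\sqrt n$. The constant $3/4$ in Theorem 3 is sharp for $k=3$, but we do not claim this for larger $k$. Finally, these are extremal results about the filling task. They do not show that a particular sparse dataset needs a nonlinear head, and they make no claim about downstream classification.
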